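\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{1_{#1}}
\newcommand{\cb}{\mathcal{C}_b}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\gen}{\mathcal{A}}

\begin{document}

\title{The gain from long-run impulse control and the rate of ergodicity: two-sided estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by how much impulse control can raise the long-run average reward of a Feller-Markov process above its mean under an invariant probability measure $\mu$. For a constant impulse cost $K$, the largest gain over rewards with values in $[0,1]$ is estimated from both sides, with absolute constants, by the $\mu$-tail of mean hitting times of large sets. The upper estimate requires $K\ge K_0$, where $K_0$ is the largest such hitting time from the admissible targets. If $K_0<\infty$ and the $\mu$-averaged total variation distance $\beta(t)$ to equilibrium tends to zero, then this gain is $O(K^{-r})$ exactly when $\beta(t)=O(t^{-r})$, and it vanishes for large $K$ exactly when the process is uniformly ergodic on the support of $\mu$. On a locally compact space, with compact target set and locally bounded hitting times, we also treat each single bounded reward that stays below its mean at infinity. There the estimates hold for large costs, have sharp constants, and allow unbounded costs that do not grow on average outside a compact set.
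\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Feller-Markov process $(X_t)$ on a Polish space $E$ with an invariant probability measure $\mu$. Its law and expectation for the initial state $x$ are $\prob^x$ and $\ee^x$. A controller may move the process from its current position $y$ to a point $\xi$ of a non-empty Borel set $U\subseteq E$, and then receives $c(y,\xi)$, where $c$ is continuous and $\sup c<0$. A strategy is a sequence $V=(\tau_i,\xi_i)$ of such impulses, made at stopping times $\tau_i\uparrow\infty$. The controlled process is constructed as in \cite[Section 1]{PS}. For a bounded continuous function $f$ put
\begin{equation}\label{eq:J}
J(x,V)=\liminf_{T\to\infty}\frac1T\,\ee^x\Big\{\int_0^T f(X_s)ds+\sum_{i=1}^\infty\ind{\tau_i\le T}\,c(X^-_{\tau_i},\xi_i)\Big\},
\end{equation}
where $X^-_{\tau_i}$ is the position from which the $i$-th shift is made. The optimal value $\lambda(f,c)=\sup_V J(x,V)$ is the same for all $x\in U$, because an impulse can be made at time $0$. For $c\equiv-K$ we write $\lambda(f,K)$. Our subject is the \emph{gain} $\lambda(f,c)-\mu(f)$, together with the largest gain at a constant cost,
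\begin{equation}\label{eq:Delta}
\Delta(K)=\sup\big\{\lambda(f,K)-\mu(f):\ f\text{ continuous},\ 0\le f\le1\big\},\qquad K>0.
\end{equation}

The general theory of \eqref{eq:J} began with uniformly ergodic processes \cite{Robin} and quasicompact semigroups \cite{St86}. Palczewski and Stettner \cite{PS} extended it to unbounded costs and to processes that approach equilibrium non-uniformly, possibly at a polynomial rate; see \cite{MR,St22} for later developments. These papers concern Bellman equations and the existence of optimal or nearly optimal strategies. The analysis in \cite{PS} splits according to whether the optimal value exceeds $\mu(f)$ or equals it, but the size of the difference is not estimated. Formulas for the value are known in one-dimensional models \cite{JZ,CS,HSZ}. In \cite{PS} the rate of convergence to equilibrium is a hypothesis needed for the proofs. We show that this rate governs the optimal value and that, in the polynomial range, it can be recovered from the optimal value.

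For a closed set $B$ let $D_B=\inf\{s\ge0:X_s\in B\}$ and $t_B(x)=\ee^x\{D_B\}$. Let $\BB$ be the family of closed sets with $\mu(B)\ge\frac12$, and define
\[
\bar t(x)=\sup_{B\in\BB}t_B(x),\qquad K_0=\sup_{\xi\in U}\bar t(\xi),\qquad H(s)=\sup_{B\in\BB}\mu\{x:t_B(x)>s\}.
\]
The distance to equilibrium is measured by
\[
d_t(x)=\sup_A|\prob^x\{X_t\in A\}-\mu(A)|,\qquad \beta(t)=\int_E d_t\,d\mu .
\]
We prove three groups of results.
\begin{itemize}
\item With no further assumption on the process or on $U$,
\[
\tfrac12H(20K)\le\Delta(K)\le H(K)\qquad\text{for all }K\ge K_0 .
\]
If $K_0=\infty$, then $\Delta\ge\frac12$ (Theorem \ref{thm:main}).
\item Let $K_0<\infty$ and $\beta(t)\to0$. For every $r>0$,
\[
\Delta(K)=O(K^{-r})\iff\beta(t)=O(t^{-r}),
\]
and the same holds for two-sided bounds. Also, $\Delta$ vanishes for large $K$ if and only if the process is uniformly ergodic on the support of $\mu$ (Theorem \ref{thm:rates}).
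\item Let $E$ be locally compact and not compact, $U$ compact and $\bar t$ bounded on compact sets. Let $f$ have a limit at infinity with $a=\mu(f)-f(\infty)>0$. As $K\to\infty$, the gain for this single reward equals $a\Delta(K/a)$, up to factors $1+o(1)$ in front of $\Delta$ and in its argument (Theorem \ref{thm:scaling}). For large, possibly unbounded, costs that satisfy a supermartingale condition, we estimate the gain from both sides with constants that cannot be improved (Theorem \ref{thm:unbounded}).
\end{itemize}
Example \ref{ex:diffusion} uses the last group to find the exact asymptotics of the optimal value for a polynomially ergodic diffusion in $\er^d$. The equivalence in the second group does not extend to exponential rates; Remark \ref{rem:limits} shows what is lost.

The closest earlier results lie outside control theory. For finite chains, the worst-case mixing time is comparable to the length of optimal stopping rules and to hitting times of large sets \cite{Aldous,LW,Oliveira,PeresSousi,GKOP}. We take the use of large sets from there, but need the whole profile $H$, because the worst case is infinite for a non-uniformly ergodic process. Rates of convergence of Harris processes are related to moments of return times in \cite{Bolthausen,DFG}. Kartashov \cite{Kartashov} characterised uniform ergodicity by stability of the invariant measure, and it is known that a rate of convergence yields a modulus of stability \cite{Mitrophanov,Galatolo}. Corollary \ref{cor:stability} gives a converse for polynomial rates and perturbations by impulses. We are not aware of earlier two-sided estimates of the gain for a general class of Markov processes.

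Section \ref{sec:prelim} reduces the problem to optimal stopping and proves a maximal inequality. Section \ref{sec:constant} estimates $\Delta$, and Section \ref{sec:rate} compares it with $\beta$. Section \ref{sec:single} deals with a single reward and unbounded costs, and ends with examples.

\section{Preliminaries}\label{sec:prelim}

The uncontrolled process is strong Markov and its paths are right-continuous with left limits. Its semigroup is $P_t$ and its resolvent is $R_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$. The space $\cb$ of bounded continuous functions carries the supremum norm $\|\cdot\|$. Two assumptions are in force throughout the paper.
\begin{description}
\item[(A1)] $P_t\,\cb\subseteq\cb$ for all $t\ge0$.
\item[(A2)] $\mu$ is a probability measure and $\mu P_t=\mu$ for all $t\ge0$.
\end{description}
Neither irreducibility nor convergence to $\mu$ is required. A stopping time is called integrable if its mean is finite. For such $\tau$, a bounded Borel function $\psi$ and $w=R_\alpha\psi$, Dynkin's formula reads
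\begin{equation}\label{eq:dynkin}
\ee^x\{w(X_\tau)\}=w(x)+\ee^x\Big\{\int_0^\tau(\alpha w-\psi)(X_s)ds\Big\}.
\end{equation}

Given $\varphi,k\in\cb$, define
\begin{equation}\label{eq:u}
u(x)=\sup_{\tau\text{ bounded}}\ee^x\Big\{\int_0^\tau\varphi(X_s)ds-k(X_\tau)\Big\},\qquad S=\{x:u(x)=-k(x)\}.
\end{equation}
We have $u\ge-k$, and $u$ may take the value $+\infty$. For $h>0$ define functions in $\cb$ by
\[
u^h_0=-k,\qquad u^h_{n+1}=\max\Big\{-k,\ \int_0^hP_s\varphi\,ds+P_hu^h_n\Big\},
\]
and write $u_j$ for $u^h_n$ with $h=2^{-j}$ and $n=4^j$.

\begin{lemma}\label{lem:dp}
We have $u_j\uparrow u$, so $u$ is lower semicontinuous. Moreover:
\begin{enumerate}
\item[(i)] if $\sigma\le\tau$ are bounded stopping times, then $\ee^x\big\{\int_\sigma^\tau\varphi(X_s)ds-k(X_\tau)\,\big|\,\mathcal F_\sigma\big\}\le u(X_\sigma)$;
\item[(ii)] if $\sigma$ is integrable under $\prob^x$, then $u(x)\ge\ee^x\big\{\int_0^\sigma\varphi(X_s)ds+u(X_\sigma)\big\}$.
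\end{enumerate}
\end{lemma}
\begin{proof}
By backward induction, $u_j$ is the value of \eqref{eq:u} over stopping times with values in $2^{-j}\mathbb Z\cap[0,2^j]$. It is attained at a stopping time $\zeta_j$ that does not depend on the initial state. Hence $u_j\le u_{j+1}\le u$.

In (i), round $\tau-\sigma$ up to a multiple of $2^{-j}$. For large $j$ the resulting conditional expectation is at most $u_j(X_\sigma)$, by the strong Markov property. Right-continuity of paths allows us to let $j\to\infty$. This proves (i), and for $\sigma=0$ it gives $u\le\lim_ju_j$.

For (ii), insert $(\sigma+\zeta_j\circ\theta_\sigma)\wedge n$ in \eqref{eq:u}, where $\theta$ is the shift operator. Let $n\to\infty$ and then $j\to\infty$.
\end{proof}

The next inequality bounds a mean under $\mu$ by an integral over the stopping region. Its proof adapts Garsia's proof of Hopf's maximal ergodic theorem \cite{Garsia}, and needs no integrability of $u$.

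\begin{lemma}\label{lem:max}
Suppose that $\ell\in\cb$ and $P_hk\le k+\int_0^hP_s\ell\,ds$ for all $h>0$. Then
\[
-\mu(\varphi)\le\int_S(\ell-\varphi)\,d\mu .
\]
\end{lemma}
\begin{proof}
Let $h=2^{-j}$, $g=\int_0^hP_s\varphi\,ds+k-P_hk$ and $w_n=u^h_n+k$. Then $w_0=0$ and $w_{n+1}=(g+P_hw_n)^+\ge w_n$. By (A2),
\[
\int_{\{w_{n+1}>0\}}g\,d\mu=\int_{\{w_{n+1}>0\}}(w_{n+1}-P_hw_n)\,d\mu\ge\mu(w_{n+1})-\mu(w_n)\ge0 .
\]
With $S_j=\{u_j=-k\}$ it follows that
\[
\mu(\varphi)=\frac{\mu(g)}h\ge\frac1h\int_{S_j}g\,d\mu\ge\int_{S_j}\frac1h\int_0^hP_s(\varphi-\ell)\,ds\,d\mu .
\]
As $j\to\infty$, the sets $S_j$ decrease to $S$ and the last integrand converges boundedly to $\varphi-\ell$.
\end{proof}

We next pass from strategies to single cycles. The reduction is standard; for separated costs compare \cite[Section 3]{PS}.

\begin{lemma}\label{lem:cycle}
Let $f\in\cb$.
\begin{enumerate}
\item[(i)] If $\xi\in U$, $0<\ee^\xi\{\tau\}<\infty$ and $c(X_\tau,\xi)$ is $\prob^\xi$-integrable, then
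\[
\lambda(f,c)\ge\frac{\ee^\xi\{\int_0^\tau f(X_s)ds+c(X_\tau,\xi)\}}{\ee^\xi\{\tau\}} .
\]
\item[(ii)] Let $\gamma\in\er$, $\varphi=f-\gamma$ and $k\in\cb$ with $0<k(x)\le-c(x,\xi)$ on $E\times U$. If $u\le0$ on $U$, then for every strategy started in $U$ the expectation in \eqref{eq:J} is at most $\gamma T+\|k\|$. In particular $\lambda(f,c)\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), shift the process back to $\xi$ at time $\tau$, repeat indefinitely, and apply the renewal reward theorem.

For (ii), put $\tau_0=0$. On $\{\tau_{i-1}\le T\}$ the $i$-th piece of the trajectory starts in $U$. Since $u\le0$ there, the conditional mean of $\int_{\tau_{i-1}}^{\tau_i\wedge T}\varphi(X_s)ds$ is at most the conditional mean of $k$ at the position of that piece at time $\tau_i\wedge T$. At most one $i$ satisfies $\tau_{i-1}\le T<\tau_i$. Summing over $i\le n$ gives
\[
\ee^x\Big\{\int_0^{\tau_n\wedge T}\varphi(X_s)ds-\sum_{i=1}^n\ind{\tau_i\le T}\,k(X^-_{\tau_i})\Big\}\le\|k\| ,
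\]
and we let $n\to\infty$.
\end{proof}

For a constant cost, the two parts of the lemma give
\begin{equation}\label{eq:ratio}
\lambda(f,K)=\sup_{\xi\in U}\ \sup_{0<\ee^\xi\{\tau\}<\infty}\frac{\ee^\xi\{\int_0^\tau f(X_s)ds\}-K}{\ee^\xi\{\tau\}} .
\end{equation}
Thus $\Delta(K)$ is the least number such that
\begin{equation}\label{eq:key}
\ee^\xi\Big\{\int_0^\tau\big(f(X_s)-\mu(f)\big)ds\Big\}\le\Delta(K)\,\ee^\xi\{\tau\}+K
\end{equation}
for all $\xi\in U$, all integrable $\tau$ and all continuous $f:E\to[0,1]$. The left-hand side is the integral of $f$ against a finite signed measure, so \eqref{eq:key} extends to Borel $f:E\to[0,1]$.

The function $\Delta$ is non-negative and non-increasing. Suppose that $\Delta(K)\to0$ as $K\to\infty$. Then \eqref{eq:key}, applied to $f$ and $1-f$ with deterministic $\tau$, shows that the strategy without impulses earns $\mu(f)$ from every point of $U$. In that case all gains are non-negative.

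\section{The largest gain when the cost is constant}\label{sec:constant}

The upper estimate comes from Lemma \ref{lem:max}, once the stopping region has been located. The first lemma produces a large set on which $u$ is bounded from below.

\begin{lemma}\label{lem:large}
Let $K_0<\infty$. Suppose that $\varphi\le b$ and $k\ge m$ for constants $b\ge0$ and $m\ge bK_0$. If $u(\xi)>0$ for some $\xi\in U$, then $\inf_Bu>-m$ for some compact set $B\in\BB$.
\end{lemma}
\begin{proof}
The set $F=\{u\le-m\}$ is closed. Suppose that $F\in\BB$, and let $\tau$ be bounded. On $\{\tau<D_F\}$ we use $-k(X_\tau)\le-m$. On $\{D_F\le\tau\}$ we use Lemma \ref{lem:dp}(i) with $\sigma=\tau\wedge D_F$. Together these give
\[
\ee^\xi\Big\{\int_0^\tau\varphi(X_s)ds-k(X_\tau)\Big\}\le b\,t_F(\xi)-m\le0,
\]
contrary to $u(\xi)>0$. Therefore $\mu\{u>-m\}>\frac12$, and this set has a compact subset $B\in\BB$. Being lower semicontinuous, $u$ attains its infimum on $B$.
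\end{proof}

The lower estimate rests on an alternative. Suppose that we intervene whenever the process enters a set $A$. If this happens rarely, it is profitable for the reward $\ind{A^c}$. If it happens often, it is profitable for the drift of any function that is much larger on $A$ than at the target.

\begin{lemma}\label{lem:conc}
Let $\psi$ be a bounded Borel function and $w=R_\alpha\psi$. If $g=\alpha w-\psi$ satisfies $|g|\le1$, then for all $\xi\in U$ and $K>0$
\[
\mu\{w\ge w(\xi)+4K\}\le2\Delta(K).
\]
\end{lemma}
\begin{proof}
It suffices to bound $\mu(A)$ for a compact subset $A$ of $\{w\ge w(\xi)+4K\}$. Inequality \eqref{eq:key} with $f=\ind{A^c}$ and $\tau=D_A\wedge n$ gives
\begin{equation}\label{eq:avoid}
\big(\mu(A)-\Delta(K)\big)\,\ee^\xi\{D_A\wedge n\}\le K .
\end{equation}
If $t_A(\xi)=\infty$, then $\mu(A)\le\Delta(K)$. Otherwise apply \eqref{eq:key} with $f=(1+g)/2$ and $\tau=D_A$. Since $\mu(g)=0$, formula \eqref{eq:dynkin} yields
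\[
2K\le\tfrac12\big(\ee^\xi\{w(X_{D_A})\}-w(\xi)\big)\le\Delta(K)\,t_A(\xi)+K .
\]
So $K\le\Delta(K)t_A(\xi)$. Inserting this in \eqref{eq:avoid} and letting $n\to\infty$ gives $\mu(A)\le2\Delta(K)$.
\end{proof}

Lemma \ref{lem:conc} cannot be applied to $t_B$, whose drift on $B$ need not be bounded. We replace $t_B$ by values of stopping problems in which stopping is allowed at Poisson times only, as in the penalty method.

\begin{lemma}\label{lem:major}
Let $\Delta(K)\le\frac14$, $B\in\BB$ and $\alpha>0$. There are functions $w_1\le w_2\le\dots$ of the form required in Lemma \ref{lem:conc} such that
\[
w_n\le K\ \text{ on }U,\qquad \lim_{n\to\infty}w_n\ge\frac{t_B}4-\frac3{4\alpha}\ \text{ on }E .
\]
\end{lemma}
\begin{proof}
Put $\chi=\ind{B^c}-\frac34$, $w_0=0$ and $w_{n+1}=R_\alpha(\chi+\alpha w_n^+)$. Induction gives $w_n\ge-\frac3{4\alpha}$ and $0\le w_{n+1}^+-w_n^+\le\frac1{4\alpha}$. In particular $w_1\le w_2\le\dots$, and
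\[
\alpha(w_{n+1}-w_n^+)=\alpha(w_{n+1}^+-w_n^+)-\alpha w_{n+1}^-\in\big[-\tfrac34,\tfrac14\big].
\]
The function $\chi$ takes values in the same interval. Hence $|\alpha w_{n+1}-(\chi+\alpha w_n^+)|\le1$, as required.

Let $\sigma_1<\sigma_2<\dots$ be the jump times of an independent Poisson process with rate $\alpha$. By backward induction, $w_n(x)$ is the maximum of $\ee^x\{\int_0^\tau\chi(X_s)ds\}$ over stopping times $\tau\in\{\sigma_1,\dots,\sigma_n\}$ of the enlarged filtration. Given the Poisson process, such a $\tau$ is a bounded stopping time of $(X_t)$. As $\mu(B^c)+\Delta(K)\le\frac34$, inequality \eqref{eq:key} gives $w_n\le K$ on $U$.

Finally, let $\sigma$ be the first $\sigma_i\ge D_B$ and take $\tau=\sigma\wedge\sigma_n$. We have $\chi(X_s)=\frac14$ for $s<D_B$, and $\ee^x\{(\tau-D_B)^+\}\le1/\alpha$. Thus $w_n(x)\ge\frac14\ee^x\{D_B\wedge\sigma_n\}-\frac3{4\alpha}$.
\end{proof}

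\begin{theorem}\label{thm:main}
Assume (A1)--(A2) and let $K>0$.
\begin{enumerate}
\item We have $\Delta(K)\ge\frac12H(20K)$. If $0<K_0\le\infty$, then also $\Delta(K)\ge\frac12-K/K_0$.
\item If $K\ge K_0$, then $\Delta(K)\le H(K)$ and $\Delta(K)\le\mu\{d_{K/4}\ge\frac14\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $t_B=0$ on $B$, we have $H\le\frac12$. For the first inequality we may therefore assume $\Delta(K)\le\frac14$. For $B\in\BB$, Lemmas \ref{lem:conc} and \ref{lem:major} give
\[
\mu\{t_B>20K+3/\alpha\}\le\lim_{n\to\infty}\mu\{w_n>5K\}\le2\Delta(K).
\]
Let $\alpha\to\infty$ and take the supremum over $B$. The second inequality follows from \eqref{eq:avoid}, which holds for every closed set $A$, by taking suprema over $A\in\BB$, $\xi\in U$ and $n$.

Now let $K\ge K_0$, let $f:E\to[0,1]$ be continuous, and suppose that $\mu(f)<\gamma<\lambda(f,K)$. Then $0<\gamma<1$. Define $u$ and $S$ by \eqref{eq:u} with $\varphi=f-\gamma$ and $k\equiv K$. Lemma \ref{lem:max} with $\ell=0$ gives
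\begin{equation}\label{eq:gainS}
\gamma-\mu(f)\le\int_S(\gamma-f)\,d\mu\le\mu(S).
\end{equation}
By Lemma \ref{lem:cycle}(ii), $u$ is positive somewhere on $U$. Lemma \ref{lem:large} with $b=1-\gamma$ and $m=(1-\gamma)K$ provides a compact $B\in\BB$ on which the non-negative function $v=u+K$ satisfies $\inf_Bv>\gamma K$.

Let $x\in S$, so that $v(x)=0$. If $t_B(x)<\infty$, Lemma \ref{lem:dp}(ii) with $\sigma=D_B$ gives $0>-\gamma t_B(x)+\gamma K$. Hence $S\subseteq\{t_B>K\}$ and $\mu(S)\le H(K)$. The same lemma with $\sigma=K/4$ gives
\[
0\ge-\gamma K/4+\gamma K\,P_{K/4}(x,B).
\]
So $P_{K/4}(x,B)\le\frac14$, and $S\subseteq\{d_{K/4}\ge\frac14\}$. It remains to let $\gamma\uparrow\lambda(f,K)$ in \eqref{eq:gainS} and take the supremum over $f$.
\end{proof}

\begin{remark}
Let $U=E$ and $0<K_0<\infty$. Then $H(K_0)=0$, so the least cost at which $\Delta$ vanishes lies in $[K_0/2,K_0]$. By \eqref{eq:key}, the measure $\frac1T\int_0^TP_s(x,\cdot)ds$ is within $K_0/T$ of $\mu$ on every Borel set, for every $x$. For finite chains, estimates of this kind are due to \cite{Oliveira,PeresSousi,GKOP}.
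\end{remark}

\section{Recovering the rate of ergodicity}\label{sec:rate}

By (A1) the function $d_t$ is lower semicontinuous, and by (A2) it is non-increasing in $t$. The second inequality below is used in the way a weak Poincar\'e inequality is used in \cite{RW}: it is a contraction with an additive error.

\begin{lemma}\label{lem:beta}
If $K\ge K_0$, then $\Delta(K)\le4\beta(K/4)$. If $\beta(s_0)\le\frac1{16}$, then for all $t\ge0$ and $K>0$
\begin{equation}\label{eq:contract}
\beta(t+s_0+160K)\le\tfrac12\beta(t)+3\Delta(K).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from Theorem \ref{thm:main} and Markov's inequality.

For the second, note that $B=\{d_{s_0}\le\frac18\}$ belongs to $\BB$. Put $s=s_0+160K$ and $O=\{d_s>\frac14\}$. If $t_B(x)\le20K$, the strong Markov property gives
\[
d_s(x)\le\tfrac18+\prob^x\{D_B>160K\}\le\tfrac14 .
\]
Hence $\mu(O)\le H(20K)\le2\Delta(K)$. The signed measure $\nu=P_t(x,\cdot)-\mu$ has total mass zero and $|\nu|(E)=2d_t(x)$. Since $P_{t+s}(x,\cdot)-\mu=\int(P_s(y,\cdot)-\mu)\,\nu(dy)$ and $d_s\le\frac14+\frac34\ind{O}$,
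\begin{equation}\label{eq:pointwise}
d_{t+s}(x)\le\tfrac12d_t(x)+\tfrac34\big(P_t(x,O)+\mu(O)\big).
\end{equation}
Integration with respect to $\mu$ proves \eqref{eq:contract}.
\end{proof}

Call a non-increasing function $\psi:(0,\infty)\to(0,\infty)$ \emph{doubling} if $\psi(t)\le C_\psi\,\psi(2t)$ for all $t\ge1$ and some constant $C_\psi$. We write $\asymp$ when the ratio of two functions stays between positive constants for large arguments.

\begin{theorem}\label{thm:rates}
Assume (A1)--(A2), $K_0<\infty$ and $\beta(t)\to0$ as $t\to\infty$.
\begin{enumerate}
\item For every doubling $\psi$, in particular for $\psi(t)=t^{-r}$, we have $\Delta(K)=O(\psi(K))$ if and only if $\beta(t)=O(\psi(t))$.
\item If one of the functions $\Delta$ and $\beta$ is doubling, then $\Delta(K)\asymp\beta(K)$.
\item The following conditions are equivalent:
\begin{enumerate}
\item for each $f\in\cb$ there is $K$ with $\lambda(f,K)=\mu(f)$;
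\item $\Delta(K)=0$ for some $K$;
\item $\sup_{x\in\operatorname{supp}\mu}d_t(x)\to0$ as $t\to\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $s_0>0$ with $\beta(s_0)\le\frac1{16}$. For an integer $n\ge1$ and $t\ge2ns_0$, apply \eqref{eq:contract} $n$ times with $K=t/(320n)$. This gives
\begin{equation}\label{eq:double}
\beta(2t)\le2^{-n}\beta(t)+6\Delta\big(t/(320n)\big).
\end{equation}

If $\beta=O(\psi)$, then $\Delta=O(\psi)$ by Lemma \ref{lem:beta}. Conversely, let $\Delta=O(\psi)$ and choose $n$ with $2^{-n}C_\psi\le\frac12$. By \eqref{eq:double}, the ratio $Q=\beta/\psi$ satisfies $Q(2t)\le\frac12Q(t)+L$ for a constant $L$ and all large $t$. As $Q$ is locally bounded, it is bounded at infinity. This proves assertion 1.

If $\Delta$ is doubling, then $\beta=O(\Delta)$ by assertion 1, while $\Delta(K)=O(\Delta(4K))=O(\beta(K))$. If $\beta$ is doubling, then $\Delta=O(\beta)$ by assertion 1. In that case \eqref{eq:double} with $2^{-n}C_\beta\le\frac12$ gives $\beta(2t)\le12\Delta(t/(320n))$, so $\beta=O(\Delta)$. This proves assertion 2.

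Assume (a). By \eqref{eq:ratio} for $f$ and $-f$, the functionals $f\mapsto\ee^\xi\{\int_0^\tau(f(X_s)-\mu(f))ds\}$, with $\xi\in U$ and $\tau$ integrable, are pointwise bounded on $\cb$. By the Banach-Steinhaus theorem their norms have a common bound $K$, and then $\Delta(K)=0$. Conversely, (b) implies (a) by scaling, since gains are non-negative under (b).

Assume (b). The open set $O$ from the proof of Lemma \ref{lem:beta} has $\mu(O)=0$. The function $P_t(\cdot,O)$ is lower semicontinuous and has $\mu$-integral zero, so it vanishes on $\operatorname{supp}\mu$. By \eqref{eq:pointwise}, $d_{t+s}\le\frac12d_t$ on $\operatorname{supp}\mu$, which gives (c). Finally, (c) implies (b) by the last estimate in Theorem \ref{thm:main}.
\end{proof}

The theorem can be restated as a result on the stability of $\mu$ under rare interventions. For a strategy started in $U$, let $N_T$ be the number of impulses in $[0,T]$ and let $m_T$ be the average over $s\in[0,T]$ of the laws of $X_s$. Put $\|m_T-\mu\|_{TV}=\sup_A|m_T(A)-\mu(A)|$ and
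\[
\Phi(\ve)=\sup\Big\{\limsup_{T\to\infty}\|m_T-\mu\|_{TV}:\ \limsup_{T\to\infty}\ee\{N_T\}/T\le\ve\Big\},
\]
with the supremum taken over all such strategies.

\begin{cor}\label{cor:stability}
Make the assumptions of Theorem \ref{thm:rates} and let $r>0$. As $\ve\to0$, we have $\Phi(\ve)=O(\ve^{r/(r+1)})$ if and only if $\beta(t)=O(t^{-r})$. Moreover, $\Phi(\ve)=O(\ve)$ if and only if condition (c) holds.
\end{cor}
\begin{proof}
Apply Lemma \ref{lem:cycle}(ii) with $\gamma=\mu(f)+\Delta(K)$ and take the supremum over continuous $f:E\to[0,1]$. We obtain
\[
\|m_T-\mu\|_{TV}\le\Delta(K)+K(\ee\{N_T\}+1)/T,
\]
so $\Phi(\ve)\le\Delta(K)+K\ve$. The strategy that repeats a cycle $(\xi,\tau)$ has frequency $1/\ee^\xi\{\tau\}$, and its averages $m_T(f)$ tend to $\ee^\xi\{\int_0^\tau f(X_s)ds\}/\ee^\xi\{\tau\}$. With \eqref{eq:ratio} this shows that
\[
\Delta(K)=\sup_{\ve>0}\big(\Phi(\ve)-K\ve\big).
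\]
Since $\Phi\le1$, it follows that $\Phi(\ve)=O(\ve^{r/(r+1)})$ is equivalent to $\Delta(K)=O(K^{-r})$, and that $\Phi(\ve)=O(\ve)$ is equivalent to (b).
\end{proof}

\begin{remark}\label{rem:limits}
The hypotheses of Theorem \ref{thm:rates} are needed. If $K_0=\infty$, then $\Delta\ge\frac12$ whatever $\beta$ is. For the uniform rotation of a circle, $\Delta$ vanishes for large $K$ while $\beta\equiv1$.

The doubling condition is needed too. If $\Delta$ decays exponentially, iterating \eqref{eq:contract} about $K$ times gives $\beta(t)=O(e^{-\delta\sqrt t})$ for some $\delta>0$, and the square root cannot be improved. To see this, let $U=\{0\}$ and consider the chain on $\{0,1,\dots\}$ that jumps from $0$ to $n\ge1$ at rate $e^{-n}/n$ and back at rate $1/n$. Then $\mu(n)=(1-e^{-1})e^{-n}$, so every $B\in\BB$ contains $0$. Hence $K_0=0$ and $\Delta(K)\le H(K)\le e^{-K}$. On the other hand, $\beta(t)\ge\mu(n)(e^{-t/n}-e^{-n})$. Taking $n=\lceil2\sqrt t\rceil$ gives $\beta(t)\ge e^{-3\sqrt t}$ for large $t$.
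\end{remark}

\section{A single reward and unbounded costs}\label{sec:single}

So far the reward could be adapted to $K$. We now fix it. The following assumption is made throughout this section.
\begin{description}
\item[(B1)] $E$ is locally compact and not compact, $U$ is compact, and $\bar t$ is bounded on compact sets.
\end{description}

\begin{remark}
The condition on $\bar t$ follows from the ergodicity assumption of \cite{PS}, under which $M(x)=\int_0^\infty d_s(x)ds$ is bounded on compact sets. Indeed, take a compact $\Gamma$ with $\mu(\Gamma)\ge\frac34$, and for $B\in\BB$ put $A=B\cap\Gamma$. The function $w=R_\alpha\ind{A}$ satisfies $|w-\mu(A)/\alpha|\le M$ and $w(x)=\ee^x\{e^{-\alpha D_A}w(X_{D_A})\}$. Letting $\alpha\to0$ gives $\mu(A)t_A(x)\le M(x)+\sup_\Gamma M$, and $\mu(A)\ge\frac14$.
\end{remark}

Fix a compact set $C_0\in\BB$ and write $t(x)=t_{C_0}(x)$ for the mean return time. For $B\in\BB$ and compact $C\supseteq C_0$, the strong Markov property gives
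\begin{equation}\label{eq:compare}
t_B\le t+\sup_{C_0}\bar t,\qquad t_C\le t\le t_C+\sup_C\bar t .
\end{equation}
In particular $H(K)\to0$, so $\Delta(K)\to0$ and all gains are non-negative. For $f\in\cb$ put
\[
a_-=\mu(f)-\limsup_{x\to\infty}f(x),\qquad a_+=\mu(f)-\liminf_{x\to\infty}f(x).
\]

\begin{lemma}\label{lem:loop}
\begin{enumerate}
\item[(i)] If $A$ is compact and $\mu(A)>0$, then $t_A$ is finite everywhere.
\item[(ii)] Let $C$ be compact, $x\in C$, and let $\sigma$ be integrable with $X_\sigma\in C$, $\prob^x$-a.s. Then for Borel $\psi:E\to[0,1]$
\[
\Big|\ee^x\Big\{\int_0^\sigma\big(\psi(X_s)-\mu(\psi)\big)ds\Big\}\Big|\le2\sup_C\bar t .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let first $\psi$ be continuous, and let $m$ be a $\mu$-median of $w=R_\alpha\psi$. Both $\{w\le m\}$ and $\{w\ge m\}$ belong to $\BB$. As $|\alpha w-\psi|\le1$, formula \eqref{eq:dynkin} at their hitting times gives $|w-m|\le\bar t$. Therefore
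\begin{equation}\label{eq:osc}
|R_\alpha\psi(x)-R_\alpha\psi(y)|\le\bar t(x)+\bar t(y),
\end{equation}
and this extends to Borel $\psi:E\to[0,1]$. By dominated convergence, for every $x$
\[
\alpha R_\alpha\psi(x)-\mu(\psi)=\int_E\alpha\big(R_\alpha\psi(x)-R_\alpha\psi(y)\big)\mu(dy)\to0\qquad\text{as }\alpha\to0 .
\]
Assertion (ii) follows from \eqref{eq:dynkin} and \eqref{eq:osc} on letting $\alpha\to0$.

For (i), let $w=R_\alpha\ind{A}$ and $L=\bar t(x)+\sup_A\bar t$. By \eqref{eq:osc},
\[
w(x)=\ee^x\{e^{-\alpha D_A}w(X_{D_A})\}\le w(x)\,\ee^x\{e^{-\alpha D_A}\}+L .
\]
Hence $\alpha w(x)\,\ee^x\{(1-e^{-\alpha D_A})/\alpha\}\le L$, and in the limit $\mu(A)t_A(x)\le L$.
\end{proof}

\begin{lemma}\label{lem:return}
For $f\in\cb$ and $\ve>0$ there is a constant $L$ with the following property. For every $\xi\in U$ and integrable $\tau$, the number $y=\ee^\xi\{t(X_\tau)\}$ is finite,
\begin{equation}\label{eq:fy}
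(a_--\ve)y-L\le\ee^\xi\Big\{\int_0^\tau\big(f(X_s)-\mu(f)\big)ds\Big\}\le(a_++\ve)y+L,
\end{equation}
and for every Borel $\psi:E\to[0,1]$
\begin{equation}\label{eq:psiy}
\ee^\xi\Big\{\int_0^\tau\big(\psi(X_s)-\mu(\psi)\big)ds\Big\}\le y+L .
\end{equation}
\end{lemma}
\begin{proof}
Choose a compact set $C\supseteq C_0\cup U$ outside which $a_--\ve\le\mu(f)-f\le a_++\ve$, and let $\sigma=\tau+D_C\circ\theta_\tau$. Take $K$ with $\Delta(K)\le\frac14$. Inequality \eqref{eq:key} for $\ind{C^c}$ and $\sigma_n=\sigma\wedge(\tau+n)$ gives $\ee^\xi\{\sigma_n-\tau\}\le\frac34\ee^\xi\{\sigma_n\}+K$. Hence $\sigma$ is integrable. By \eqref{eq:compare}, $\ee^\xi\{\sigma-\tau\}$ differs from $y$ by at most $\sup_C\bar t$.

Now write $\int_0^\tau=\int_0^\sigma-\int_\tau^\sigma$. The mean of the first integral is bounded by Lemma \ref{lem:loop}(ii). During $[\tau,\sigma)$ the process is outside $C$, which gives \eqref{eq:fy}. The bound $\mu(\psi)-\psi\le1$ gives \eqref{eq:psiy}.
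\end{proof}

\begin{theorem}\label{thm:scaling}
Assume (A1)--(A2) and (B1). Let $f\in\cb$ with $a_->0$, and let $\delta\in(0,1)$. For all sufficiently large $K$,
\[
(1-\delta)\,a_-\,\Delta\Big(\frac{(1+\delta)K}{a_-}\Big)\le\lambda(f,K)-\mu(f)\le(1+\delta)\,a_+\,\Delta\Big(\frac{(1-\delta)K}{a_+}\Big).
\]
If in addition $\beta(s)\to0$, then for every $r>0$ the gain $\lambda(f,K)-\mu(f)$ is $O(K^{-r})$ if and only if $\beta(s)=O(s^{-r})$, and $\lambda(f,K)-\mu(f)\asymp\beta(K)$ whenever $\beta$ is doubling.
\end{theorem}
\begin{proof}
Define the non-negative, non-increasing function
\[
G(K)=\sup_{\xi\in U}\ \sup_{0<\ee^\xi\{\tau\}<\infty}\frac{\ee^\xi\{t(X_\tau)\}-K}{\ee^\xi\{\tau\}} .
\]
For small $\ve$ and $K>L$, formula \eqref{eq:ratio} and Lemma \ref{lem:return} give
\begin{equation}\label{eq:G}
(a_--\ve)\,G\Big(\frac{K+L}{a_--\ve}\Big)\le\lambda(f,K)-\mu(f)\le(a_++\ve)\,G\Big(\frac{K-L}{a_++\ve}\Big).
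\end{equation}
Apply the left inequality of \eqref{eq:fy} to a compactly supported continuous reward with values in $[0,1]$ and $\mu$-mean at least $1-\ve$. Together with \eqref{eq:psiy}, and after enlarging $L$, this gives
\[
(1-2\ve)\,G\Big(\frac{K+L}{1-2\ve}\Big)\le\Delta(K)\le G(K-L).
\]
Eliminating $G$ between the two displays and taking $\ve$ small proves the estimate. The remaining claims follow from Theorem \ref{thm:rates}.
\end{proof}

We turn to costs $Kc$ with a fixed, possibly unbounded, function $c$. The next assumption says that, far from a compact set, postponing an impulse does not increase the mean of the leading part of its cost.
\begin{description}
\item[(B2)] There are a continuous function $\rho\ge1$, a compactly supported continuous function $\ell\ge0$ and a point $z\in U$ such that
\[
P_h\rho\le\rho+\int_0^hP_s\ell\,ds\ \ (h>0),\qquad c(x,\xi)\le-\rho(x)\ \text{ on }E\times U,\qquad\lim_{x\to\infty}\frac{-c(x,z)}{\rho(x)}=1 .
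\]
\end{description}
For $c\equiv-1$ it holds with $\rho\equiv1$ and $\ell\equiv0$.

\begin{theorem}\label{thm:unbounded}
Assume (A1)--(A2) and (B1)--(B2). Let $f\in\cb$, $\delta\in(0,1)$ and $b>1$. For all sufficiently large $K$ the following hold.
\begin{enumerate}
\item If $a_->0$, then $\lambda(f,Kc)-\mu(f)\ge(1-\delta)\big(1-\frac1b\big)\,a_-\;\mu\{a_-t\ge bK\rho\}$.
\item If $a_+>0$, then $\lambda(f,Kc)-\mu(f)\le(1+\delta)\,a_+\;\mu\{(1+\delta)a_+t\ge K\rho\}$.
\item If $a_+<0$, then $\lambda(f,Kc)=\mu(f)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a small $\ve>0$ and take $L$ from Lemma \ref{lem:return}.

For assertion 1, let $A$ be a compact subset of $\{a_-t\ge bK\rho\}$ with $\mu(A)>0$; if there is none, the claim holds because gains are non-negative. Since $t$ is bounded on compact sets, for large $K$ every such $A$ avoids $z$, and $L\le\ve t$ and $-c(\cdot,z)\le(1+\ve)\rho$ on $A$. Shift the process to $z$ whenever it enters $A$. By Lemma \ref{lem:loop}(i), $0<t_A(z)<\infty$. Put $y=\ee^z\{t(X_{D_A})\}$. By \eqref{eq:fy},
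\[
\ee^z\Big\{\int_0^{D_A}\big(f(X_s)-\mu(f)\big)ds+Kc(X_{D_A},z)\Big\}\ge\Big(a_--2\ve-(1+\ve)\frac{a_-}b\Big)y,
\]
and the bracket is positive for small $\ve$. Inequality \eqref{eq:psiy} with $\psi=\ind{A^c}$ gives $\mu(A)t_A(z)\le(1+\ve)y$. By Lemma \ref{lem:cycle}(i),
\[
\lambda(f,Kc)-\mu(f)\ge\Big(\frac{a_--2\ve}{1+\ve}-\frac{a_-}b\Big)\mu(A).
\]
Taking the supremum over $A$ proves assertion 1.

For assertion 2, note that $Kc\le-K$ and $\Delta(K)\to0$, so the gain is at most $\ve$ for large $K$. Suppose that $\mu(f)<\gamma<\lambda(f,Kc)$. For $n\ge1$ define $u$ and $S$ by \eqref{eq:u} with $\varphi=f-\gamma$ and $k=K(\rho\wedge n)$. We have $|\varphi|\le2\|f\|$, and by Lemma \ref{lem:cycle}(ii) $u$ is positive somewhere on $U$. Put $m=2\|f\|K_0$. For $K\ge m$, Lemma \ref{lem:large} provides $B\in\BB$ with $u>-m$ on $B$.

Choose a compact set $C\supseteq C_0\cup\operatorname{supp}\ell$ outside which $\mu(f)-f\le a_++\ve$. Then $\gamma-f\le a_++2\ve$ outside $C$. For $x\in S$, apply Lemma \ref{lem:dp}(ii) with $\sigma=D_B$ and split the integral at $D_B\wedge D_C$:
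\[
k(x)\le m+\ee^x\Big\{\int_0^{D_B}\big(\gamma-f(X_s)\big)ds\Big\}\le(a_++2\ve)\,t(x)+m+2\|f\|\sup_C\bar t .
\]
The last two terms do not depend on $K$, $n$ or $\gamma$, while $k\ge K$. So for large $K$ the set $S$ is contained in $\{(a_++2\ve)t\ge(1-\ve)k\}$ and does not meet $C$. By Jensen's inequality and (B2), Lemma \ref{lem:max} applies to $k$ with the function $K\ell$, which vanishes on $S$. Thus
\[
\gamma-\mu(f)\le\int_S(\gamma-f)\,d\mu\le(a_++2\ve)\,\mu\big\{(a_++2\ve)t\ge(1-\ve)K(\rho\wedge n)\big\}.
\]
Let $n\to\infty$ and $\gamma\uparrow\lambda(f,Kc)$. For small $\ve$ this proves assertion 2.

If $a_+<0$, take $\ve<-a_+$. By \eqref{eq:fy} and \eqref{eq:ratio}, $\lambda(f,Kc)\le\lambda(f,K)\le\mu(f)$ for $K\ge L$, which proves assertion 3.
\end{proof}

In the rest of the paper $f\in\cb$ has a limit at infinity and $a=\mu(f)-f(\infty)>0$. The choice $b=(r+1)/r$ in Theorem \ref{thm:unbounded} gives the following.

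\begin{cor}\label{cor:rv}
Under the assumptions of Theorem \ref{thm:unbounded}, suppose that $s\mapsto\mu\{t\ge s\rho\}$ is regularly varying at infinity with index $-r<0$. Then, as $K\to\infty$, all limit points of
\[
\frac{\lambda(f,Kc)-\mu(f)}{a\,\mu\{at\ge K\rho\}}\qquad\text{lie in}\qquad\Big[\frac{r^r}{(r+1)^{r+1}},\ 1\Big].
\]
\end{cor}

\begin{remark}\label{rem:tools}
The examples use two consequences of Dynkin's formula for the extended generator $\gen$. All test functions here are continuous and non-negative.

(a) Suppose that $d_s\to0$ uniformly on compact sets. Let $W\to\infty$ and $\gen W\to-1$ at infinity, with $\gen W$ bounded. Let $W=o(W_1)$ for a function $W_1$ with $\gen W_1\le0$ outside a compact set. For a large compact $C$, the bound on $\gen W_1$ makes $W(X_{\tau\wedge D_C})$ uniformly integrable over stopping times $\tau$. Hence $(1-\ve)t_C\le W\le(1+\ve)t_C+\sup_CW$. Choose $s$ with $d_s\le\frac14$ on $C$. Each return to $C$ followed by a wait of length $s$ hits a given $B\in\BB$ with probability at least $\frac14$, and such attempts have bounded mean duration because $P_sW\le W+s\|\gen W\|$. So $\bar t$ is bounded on compact sets, and $t\sim W$ at infinity by \eqref{eq:compare}.

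(b) Suppose that $\gen Y\le1$ and that $M_K=\sup_x(t(x)-K+1)^+/Y(x)$ tends to zero, where $0/0=0$. Then $\ee^\xi\{t(X_\tau)\}-K\le M_K(Y(\xi)+\ee^\xi\{\tau\})-1$. Hence $G(K)\le M_K$ for large $K$.
\end{remark}

\begin{example}\label{ex:sharp}
Both ends of the interval in Corollary \ref{cor:rv} are attained, for every $r>0$, with $E=[0,\infty)$, $U=\{0\}$ and $c\equiv-1$. The two processes below regenerate at $0$ in finite mean time. In each cycle they sweep any given bounded interval with positive probability, so (B1) holds.

The first process waits at $0$ for a standard exponential time, jumps to a height with tail $\bar F(x)=(1+x)^{-r-1}$, and descends at unit speed. Here $t(x)=x+O(1)$ and $\mu([K,\infty))=Z^{-1}\int_K^\infty\bar F(x)dx$ with $Z=1+1/r$. For $\tau=D_{[K,\infty)}$, Wald's identity gives $\ee^0\{\tau\}\sim Z/\bar F(K)$, while $\ee^0\{X_\tau\}-K=\int_K^\infty\bar F(x)dx/\bar F(K)\to\infty$. Thus $G(K)\ge(1-o(1))\,\mu\{t\ge K\}$. By \eqref{eq:G} the ratio in Corollary \ref{cor:rv} tends to $1$.

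The second process increases at unit speed and jumps from $x$ to $0$ at rate $(r+1)/(1+x)$. Here $t(x)=x/r+O(1)$ and $\mu\{t\ge K\}\sim(rK)^{-r}$. The function $Y(x)=((1+x)^{r+1}-(1+x))/r$ satisfies $\gen Y=1$, and
\[
M_K\sim\sup_{y>K}\frac{r(y-K)}{(ry)^{r+1}}=\frac{r^r}{(r+1)^{r+1}}\,(rK)^{-r}.
\]
By Remark \ref{rem:tools}(b) and \eqref{eq:G} the ratio tends to $r^r/(r+1)^{r+1}$.
\end{example}

\begin{example}\label{ex:diffusion}
Let $U\subset\er^d$ be compact and let
\[
dX_s=-\frac{\kappa X_s}{1+|X_s|^2}\,ds+dZ_s,\qquad r=\kappa-\frac d2>0,
\]
where $Z$ is a standard Brownian motion. The density of $\mu$ is proportional to $(1+|x|^2)^{-\kappa}$. Remark \ref{rem:tools}(a) applies with $W=|x|^2/(2r)$ and $W_1=|x|^{2+r}$, so (B1) holds and $t(x)\sim|x|^2/(2r)$. The function
\[
Y(x)=2\int_0^{|x|}s^{1-d}(1+s^2)^\kappa\int_0^sv^{d-1}(1+v^2)^{-\kappa}\,dv\,ds\ \sim\ \frac{\mathrm B(d/2,r)}{2(r+1)}\,|x|^{2r+2},
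\]
where $\mathrm B$ is Euler's beta function, satisfies $\gen Y=1$. Remark \ref{rem:tools}(b) bounds $G$ from above. Exit times from centred balls give the matching lower bound, because their means are increments of $Y$. Maximising over the radius and using \eqref{eq:G}, we obtain
\[
\lambda(f,K)-\mu(f)\sim\frac{a^{r+1}}{r\,\mathrm B(d/2,r)}\,\big(2(r+1)K\big)^{-r}\qquad\text{as }K\to\infty .
\]
Neither $f$ nor $U$ has to be radial.

Now take $c(x,\xi)=-(1+|x-\xi|)$. Assumption (B2) holds with a smooth $\rho$ that equals $|x|$ minus a large constant near infinity, since $\gen\rho<0$ there. Theorem \ref{thm:unbounded} gives $\lambda(f,Kc)-\mu(f)\asymp K^{-2r}$.
\end{example}

\begin{example}
Let $U\subset\er^d$ be compact and $dX_s=-X_s\,ds+dZ_s$, where $Z$ is a rotationally invariant stable process of index $\eta\in(0,2]$. Remark \ref{rem:tools}(a) applies with $W=\frac12\log(1+|x|^2)$ and $W_1=(1+|x|^2)^{\eta/4}$, so $t(x)\sim\log|x|$. The law $\mu$ is stable of index $\eta$. Theorem \ref{thm:unbounded} with $b\downarrow1$ and $\delta\downarrow0$ gives, as $K\to\infty$,
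\[
\log\frac1{\lambda(f,K)-\mu(f)}\sim\frac{\eta K}a\quad(\eta<2),\qquad
\log\log\frac1{\lambda(f,K)-\mu(f)}\sim\frac{2K}a\quad(\eta=2).
\]
So control is profitable at every constant cost. In contrast, for $\eta>1$ and $c(x,\xi)=-(1+|x-\xi|)$, assumption (B2) holds and $t/\rho$ is bounded. Hence $\lambda(f,Kc)=\mu(f)$ for large $K$, and it is then optimal never to intervene.
\end{example}

\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous, \emph{Some inequalities for reversible Markov chains}, J. London Math. Soc. (2) \textbf{25} (1982), 564--576.

\bibitem{Bolthausen} E. Bolthausen, \emph{The Berry-Esseen theorem for strongly mixing Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete \textbf{60} (1982), 283--289.

\bibitem{CS} S. Christensen and T. Sohr, \emph{A solution technique for L\'evy driven long term average impulse control problems}, Stochastic Process. Appl. \textbf{130} (2020); arXiv:1909.10182.

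\bibitem{DFG} R. Douc, G. Fort and A. Guillin, \emph{Subgeometric rates of convergence of $f$-ergodic strong Markov processes}, Stochastic Process. Appl. \textbf{119} (2009), 897--923.

\bibitem{Galatolo} S. Galatolo, \emph{Quantitative statistical stability, speed of convergence to equilibrium and partially hyperbolic skew products}, J. \'Ec. polytech. Math. \textbf{5} (2018), 377--405.

\bibitem{Garsia} A. M. Garsia, \emph{A simple proof of E. Hopf's maximal ergodic theorem}, J. Math. Mech. \textbf{14} (1965), 381--382.

\bibitem{GKOP} S. Griffiths, R. J. Kang, R. I. Oliveira and V. Patel, \emph{Tight inequalities among set hitting times in Markov chains}, Proc. Amer. Math. Soc. \textbf{142} (2014), 3285--3298.

\bibitem{HSZ} K. L. Helmes, R. H. Stockbridge and C. Zhu, \emph{Long-term average impulse and singular control of a growth model with two revenue sources}, arXiv:2601.09646 (2026).

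\bibitem{JZ} A. Jack and M. Zervos, \emph{Impulse control of one-dimensional It\^o diffusions with an expected and a pathwise ergodic criterion}, Appl. Math. Optim. \textbf{54} (2006), 71--93.

\bibitem{Kartashov} N. V. Kartashov, \emph{Strong stable Markov chains}, VSP, Utrecht, 1996.

\bibitem{LW} L. Lov\'asz and P. Winkler, \emph{Mixing times}, in: Microsurveys in discrete probability, DIMACS Ser. \textbf{41}, Amer. Math. Soc., 1998, 85--133.

\bibitem{MR} J. L. Menaldi and M. Robin, \emph{Ergodic impulse control with constraint: locally compact case}, Banach Center Publ. \textbf{122} (2020), 187--206.

\bibitem{Mitrophanov} A. Yu. Mitrophanov, \emph{Sensitivity and convergence of uniformly ergodic Markov chains}, J. Appl. Probab. \textbf{42} (2005), 1003--1014.

\bibitem{Oliveira} R. I. Oliveira, \emph{Mixing and hitting times for finite Markov chains}, Electron. J. Probab. \textbf{17} (2012), no. 70.

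\bibitem{PS} J. Palczewski and \L. Stettner, \emph{Impulse control maximizing average cost per unit time: a nonuniformly ergodic case}, SIAM J. Control Optim. \textbf{55} (2017), 936--960; arXiv:1606.08731.

\bibitem{PeresSousi} Y. Peres and P. Sousi, \emph{Mixing times are hitting times of large sets}, J. Theoret. Probab. \textbf{28} (2015), 488--519.

\bibitem{Robin} M. Robin, \emph{On some impulse control problems with long run average cost}, SIAM J. Control Optim. \textbf{19} (1981), 333--358.

\bibitem{RW} M. R\"ockner and F.-Y. Wang, \emph{Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups}, J. Funct. Anal. \textbf{185} (2001), 564--603.

\bibitem{St86} \L. Stettner, \emph{On ergodic impulsive control problems}, Stochastics \textbf{18} (1986), 49--72.

\bibitem{St22} \L. Stettner, \emph{On an approximation of average cost per unit time impulse control of Markov processes}, SIAM J. Control Optim. \textbf{60} (2022); arXiv:2205.14642.

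\end{thebibliography}

\end{document}
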